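# Maximum Agreement Linear Predictors with Many Covariates and Weak Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim et al. proved that the estimated maximum agreement linear predictor is asymptotically normal when the sampling distribution is fixed. This paper lets the number $p=o(n)$ of covariates grow and the multiple correlation $\gamma$ tend to zero. It assumes uniformly integrable fourth moments and a nondegeneracy condition, but no regression model. A corrected estimator is shown to be asymptotically normal whenever $\gamma^2\gg\sqrt p/n$ and $p+n\gamma^4\to\infty$. The first condition is needed even for consistency. The asymptotic variance is that of Kim et al. plus an explicit second-order term, and no regular estimator has a smaller one. The uncorrected estimator keeps its normal limit when $\gamma^2\gg p/\sqrt n$, and this threshold is sharp. Jackknife confidence intervals are provided, and the variance conjecture of Kim et al. is disproved.

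## 1. Introduction

A prediction rule is often meant to stand in for a measurement, as when readings from one instrument are converted to the scale of another. The rule is then judged by how closely the pairs of observed and predicted values follow the $45^\circ$ line. Lin (1989) measured this as follows.

**Definition 1.** The concordance correlation coefficient (CCC) of $Y$ and $\tilde Y$ is
$$\mathrm{CCC}[Y,\tilde Y]=\frac{2\,\mathrm{Cov}[Y,\tilde Y]}{\mathrm{Var}[Y]+\mathrm{Var}[\tilde Y]+(EY-E\tilde Y)^2}.$$

Among affine functions of $X\in\mathbb R^p$, the CCC with $Y$ is maximized by the maximum agreement linear predictor (MALP)
$$\tilde Y^\star(x_0)=\mu_Y+\ell\sqrt{\sigma_Y^2/q},\qquad \ell=\Sigma_{YX}\Sigma_{XX}^{-1}(x_0-\mu_X),\qquad q=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}.\tag{1}$$
The maximum is the multiple correlation $\gamma=\sqrt q/\sigma_Y$. Substituting sample moments gives the estimated MALP (EMALP), denoted $\hat Y^\star(x_0)$. Kim et al. (2023, Theorem 2 and Corollary 1) proved that, for a fixed distribution with finite fourth moments and $\gamma>0$,
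$$\hat Y^\star(x_0)\sim\mathcal{AN}\Big(\tilde Y^\star(x_0),\ \tfrac1n\sigma_Y^2\,\Xi(w_0)\Big).\tag{2}$$
Here $w_0$ is the standardized prediction point, and $R_n\sim\mathcal{AN}(\eta_n,\tau_n^2)$ means that $(R_n-\eta_n)/\tau_n$ converges in law to $N(0,1)$.

The MALP is singular at $\gamma=0$, and the simulations of Kim et al. show that (2) is a poor approximation for small $\gamma$. We determine how far (2) extends when $p$ and $\gamma$ vary with $n$. We also construct a corrected MALP (CMALP) that is normal and efficient over a much larger range. For $p\to\infty$ with $p=o(n)$, the results are as follows.

| Range | Conclusion |
|---|---|
| $\gamma^2\gg p/\sqrt n$ | The EMALP satisfies (2) at every $x_0$. The condition is necessary if $\gamma\to0$ or the regression is linear (Theorem 3). |
| $\gamma^2\gg\sqrt{p/n}$ | The CMALP satisfies (2) at every $x_0$ (Corollary 1). |
| $\gamma^2\gg\sqrt p/n$ | The CMALP is asymptotically normal with an explicit variance, which is the efficiency bound (Theorems 1 and 2). |
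| $\gamma^2=O(\sqrt p/n)$ | No estimator is uniformly consistent, even under normality (Proposition 2). |

For example, take $p\asymp\sqrt n$ and normal data. Then (2) fails even for fixed $\gamma\in(0,1)$, whereas the CMALP is normal and efficient as long as $\gamma\gg n^{-3/8}$.

Section 2 reviews earlier work, and Section 3 defines the predictors. Section 4 gives their asymptotic properties, with some proofs placed in the Appendix. Section 5 provides confidence intervals, and Section 6 contains concluding remarks.

## 2. Literature Review

Bottai et al. (2022) found the CCC-optimal predictor for a known distribution, and Kim et al. (2023) developed the sampling theory in the linear case. Tyralis and Papacharalampous (2026) obtained the same estimator from the Kling–Gupta criterion and proved almost sure convergence. In these works the distribution is fixed.

In growing dimension, Chang, Kuchibhotla and Rinaldo (2023) corrected the bias of least squares without a regression model. Chang and Kuchibhotla (2026) treated general smooth functionals, and obtained normal limits for regression coefficients under fourth moments when $p\log^2n=o(n)$. Their normal limits use bounded derivatives near the true parameter and have the first-order variance. The derivatives of the MALP diverge as $\gamma\to0$. In our range its singularity can be much closer to the truth than the error $\sqrt{p/n}$ of a pilot estimator, and the first-order variance can be unattainable.

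Several ingredients below are borrowed.

- Estimating a polynomial approximation of an inverse covariance by U-statistics comes from higher-order influence functions (Robins et al. 2008; Liu et al. 2017) and from Kong and Valiant (2018).
- The pilot matrix is a median-of-means construction in the manner of Mendelson and Zhivotovskiy (2018) and Depersin (2020).
- The scale $\sqrt p/n$ is known from signal detection (Ingster, Tsybakov and Verzelen 2010) and from estimation of explained variance (Dicker 2014). Our lower bounds combine the mixture method of that literature with the inequality of Chapman and Robbins (1951).
- Normal limits with both a linear and a quadratic part appear in Cattaneo, Crump and Jansson (2014), and the martingale method for the quadratic part follows Hall (1984). Efron and Stein (1981) showed that the jackknife overcounts such a part.

## 3. Maximum Agreement Linear Predictors

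### 3.1 MALP: Known Distribution

Let $(Y_i,X_i)$, $i\le n$, be IID from $F$, with $\Sigma_{XX}$ nonsingular and $\gamma>0$. The distribution $F$, the dimension $p$ and the nonrandom point $x_0$ may all depend on $n$. Since the sequence $x_0$ is arbitrary, our normal approximations are uniform in $x_0$. Matrix norms are operator norms unless marked $F$ for Frobenius, and $C$ denotes constants free of $n$ and $x_0$.

Following Kim et al., put
$$V=(Y-\mu_Y)/\sigma_Y,\qquad W=\Sigma_{XX}^{-1/2}(X-\mu_X),\qquad w_0=\Sigma_{XX}^{-1/2}(x_0-\mu_X),\qquad \Omega=E[WV].$$
Rotate the coordinates so that $\Omega=\gamma u$, where $u$ is the first coordinate vector. Write
$$W=(U,W_\perp),\qquad w_0=(a,b),\qquad \varepsilon=V-\gamma U.$$
Then $E[\varepsilon W]=0$ and $\tilde Y^\star(x_0)=\mu_Y+\sigma_Ya$. With primes denoting an independent copy, define
$$\psi=V-U+\frac a2(V^2-U^2)+\frac{\varepsilon\, b^\top W_\perp}{\gamma},\qquad h=-\frac{(a\varepsilon\varepsilon'+\gamma\varepsilon+\gamma\varepsilon')\,W_\perp^\top W_\perp'}{2\gamma^2},$$
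$$\Xi(w_0)=E\psi^2,\qquad \Xi_{\rm C}(w_0)=\Xi(w_0)+\frac2nEh^2,\qquad \sigma_n^2=\frac1n\Xi_{\rm C}(w_0).\tag{3}$$
Multiplying out the Jacobian in Lemma 3 of Kim et al. gives $\psi$, so $\Xi$ is the variance in (2).

The centered vector
$$\chi=\big(V-U,\ \tfrac12(V^2-U^2),\ \varepsilon W_\perp,\ W_\perp\big)\in\mathbb R^{2p}$$
has a covariance matrix $\Lambda$. We have $\psi=c_\psi^\top\chi$ and $h=\chi^\top A\chi'$, where $c_\psi=(1,a,b/\gamma,0)$. The matrix $A$ vanishes outside the last $2(p-1)$ coordinates, and on them it equals
$$-\frac1{2\gamma^2}\begin{pmatrix}a&\gamma\\ \gamma&0\end{pmatrix}\otimes I_{p-1}.$$
We use three conditions.

- **(A1)** $p=o(n)$, and $V^4$ and $(t^\top W)^4$ are uniformly integrable over $n$ and unit vectors $t$.
- **(A2)** The smallest eigenvalue of $\Lambda$ is bounded away from zero.
- **(A3)** $\sqrt p=o(n\gamma^2)$ and $p+n\gamma^4\to\infty$.

Under (A1), the variables $(t^\top\chi)^2$ with $\|t\|=1$ are uniformly integrable, and $\|\Lambda\|\le C$. For a fixed $F$, (A1) and (A3) reduce to the assumptions of Kim et al.

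### 3.2 Corrected MALP: Unknown Distribution

Let $\nu=\lceil(n/p)^{1/3}\rceil$ and set aside the first $2p\nu^2=o(n)$ observations. Split their differences $(X_{2i}-X_{2i-1})/\sqrt2$ into $p\nu$ blocks of size $\nu$, with second-moment matrices $S_k$. Call a positive definite matrix $S$ *acceptable* if, for every $t$,
$$|t^\top(S_k-S)t|\le t^\top St/10\quad\text{for more than half of the }k.$$
Let $P$ be the inverse of the first acceptable matrix in a fixed enumeration of the rational matrices. If there is none, let $P=I$.

Put $K=\lceil2\log_2n\rceil$. Define $\ell^{[K]}$ and $q^{[K]}$ by replacing $\Sigma_{XX}^{-1}$ in (1) with
$$\sum_{j=0}^K(I-P\Sigma_{XX})^jP.$$
Given $P$, these are polynomials of degree at most $2K+4$ in the first and second moments of $(Y,X)$. Let $\hat\ell$ and $\hat q$ be their U-statistics from the remaining $n'=n-2p\nu^2$ observations. That is, the moments in each monomial are evaluated at distinct observations, and the result is averaged over all such choices. Let $\hat\mu$ and $\hat v$ be the mean and unbiased variance of the remaining responses.

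**Definition 2.** The CMALP is $\check Y^\star(x_0)=\hat\mu+\hat\ell\sqrt{\hat v/\hat q}$ if $\hat q>0$, and $\hat\mu$ otherwise.

The CMALP is affine in $x_0$, and its construction does not use $\gamma$.

## 4. Asymptotic Properties of CMALP and EMALP

### 4.1 Asymptotic Normality

**Lemma 1.** Under (A1), with probability tending to one, $\|\Sigma_{XX}^{1/2}P\Sigma_{XX}^{1/2}-I\|\le1/4$ and the sample covariance matrix of $W_1,\dots,W_n$ satisfies $S_{WW}\succeq I/2$.

*Proof.* Call block $k$ bad for $t$ if $|t^\top(S_k-\Sigma_{XX})t|>t^\top\Sigma_{XX}t/20$. By Chebyshev's inequality this has probability at most $C/\nu$.

Badness is decided by two quadratic inequalities in $t$. A family of $j\ge p$ quadratics in $p$ variables has at most $(Cj/p)^p$ sign patterns (Warren 1968), so these events form a class of VC dimension $O(p)$. For a class of dimension $d$ and $j$ IID observations, the largest gap between frequency and probability has mean at most $C\sqrt{d/j}$ (Boucheron, Lugosi and Massart 2013, Chapter 13). Hence the proportion of bad blocks is $O_P(\nu^{-1/2})$, uniformly in $t$.

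When this proportion is below $1/2$, every rational symmetric matrix close enough to $\Sigma_{XX}$ is acceptable. Moreover, for any acceptable $S$ and any $t\ne0$, the two majorities share a block. Thus
$$0.9/1.05\le t^\top\Sigma_{XX}t/t^\top St\le1.1/0.95,$$
which proves the first claim. The same argument with $\lfloor n/\nu\rfloor$ blocks of the $W_i$ gives $n^{-1}\sum W_iW_i^\top\succeq0.9I$ with probability tending to one. Since $\|\bar W\|^2=O_P(p/n)$, the second claim follows. ∎

Let $Z=(1,W,V)$, $\Theta=E[ZZ^\top]$ and $\Delta_i=Z_iZ_i^\top-\Theta$. Let $\mathcal B$ be the set of complex symmetric matrices within distance $1/10$ of $\Theta$. For $f$ holomorphic near $\mathcal B$ and real on real matrices, let $f_k$ be its $k$th derivative at $\Theta$ divided by $k!$. This is a symmetric $k$-linear form. Write $\mathbb Uf_k$ for the average of $f_k(\Delta_{i_1},\dots,\Delta_{i_k})$ over distinct indices from a sample of size $m\in[n/3,n]$.

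**Lemma 2.** Under (A1), if $|f|\le M$ on $\mathcal B$ and $1\le k\le n/6$, then
$$E(\mathbb Uf_k)^2\le\frac{CM^2}n\Big\{\frac{C(p+k)}n\Big\}^{k-1}.$$
Consequently, for $j=1,2,3$ and large $n$,
$$\sum_{k=j}^{2K+4}\sqrt k\,\|\mathbb Uf_k\|_{L^2}\le\frac{CM}{\sqrt n}\Big(\frac pn\Big)^{(j-1)/2}.\tag{4}$$

*Proof.* Choose symmetric matrices $G_l$ so that $G=\sum_l\zeta_lG_l$, with IID standard normal $\zeta_l$, has the covariance of $\Delta_1$. By degeneracy and multilinearity,
$$m(m-1)\cdots(m-k+1)\,E(\mathbb Uf_k)^2=k!\sum_{l_1,\dots,l_k}f_k(G_{l_1},\dots,G_{l_k})^2.$$
The right side is the squared norm of the degree-$k$ Hermite component of $f_k(G,\dots,G)$. It is therefore at most the variance of that polynomial. By the Gaussian Poincaré inequality, the variance is at most
$$k^2E\sum_lf_k(G,\dots,G,G_l)^2.$$

A linear form $L$ of norm at most one on the real symmetric matrices can be written $L(H)=\sum_j\omega_jt_j^\top Ht_j$, with unit $t_j$ and $\sum|\omega_j|\le1$. Hence
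$$\sum_lL(G_l)^2=EL(\Delta_1)^2\le\sup_{\|t\|=1}E(t^\top Z)^4\le C.$$
Cauchy's estimate and polarization bound the norm of $f_k$ by $M(10e)^k$. The variance is thus at most $Ck^2M^2(10e)^{2k}E\|G\|^{2k-2}$.

By a $1/4$-net of the sphere, $\|G\|$ is at most twice the largest absolute value of $9^{p+2}$ centered normal variables with bounded variances. So $E\|G\|^{2k-2}\le\{C(p+k)\}^{k-1}$. The falling factorial is at least $(n/6)^k$, and the first bound follows.

For (4), use $p+k\le(1+k)p$ in $j-1$ of the factors and $C(p+k)/n\le1/4$ in the others. ∎

We now regard the mean $\mu$ and variance $v$ of $V$, and the quantities $\ell,q$ for $(V,W,w_0)$, as functions of the moment matrix $\Theta+H$. The standardized MALP is $\theta=\mu+\ell\sqrt{v/q}$. Put
$$d_\ell=\ell/\gamma-a,\qquad d_q=q/\gamma^2-1,\qquad d_v=v-1.$$
Then $\theta-a=\varphi+\rho$, where
$$\varphi=\mu+d_\ell+\frac a2(d_v-d_q),\qquad \rho=(a+d_\ell)\Big\{\sqrt{\frac{1+d_v}{1+d_q}}-1\Big\}-\frac a2(d_v-d_q).$$
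The function $\varphi$ is holomorphic near $\mathcal B$, however small $\gamma$ is.

For the remainder, suppose that $\mu,\varphi=O_P(s)$ and $d_q,d_v=O_P(r)$ with $r\to0$. Taylor's formula then gives
$$d_\ell=O_P(s+|a|r),\qquad \rho=O_P(sr+|a|r^2).\tag{5}$$

For a polynomial $g$ of degree at most two in $(V,W)$, write $H[g]$ for the change in its mean when $\Theta$ becomes $\Theta+H$.

**Lemma 3.** We have $\varphi(\Theta)=0$, $\varphi_1(H)=H[\psi]$, $(d_q)_1(H)=H[U^2+2\varepsilon U/\gamma]$, and
$$\varphi_2(H,H)=H[\chi]^\top A\,H[\chi]-\frac1\gamma w_0^\top\big(H[W]H[\varepsilon]+H[WW^\top]H[\varepsilon W]\big)+\varphi^\circ(H),\tag{6}$$
where
$$\varphi^\circ(H)=-\frac{aH[\varepsilon U]^2}{2\gamma^2}-\frac{H[\varepsilon U]H[U]}\gamma+\frac{aH[U]H[\varepsilon]}\gamma+\frac a2\big(H[U]^2-H[V]^2\big).$$

*Proof.* At $\Theta+H$ we have $\mu=H[V]$, $v=1+H[V^2]-H[V]^2$, and
$$\Sigma_{WW}=I+H[WW^\top]-H[W]H[W]^\top,\qquad \Sigma_{W\varepsilon}=H[\varepsilon W]-H[\varepsilon]H[W].$$
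Since $\Sigma_{WV}=\Sigma_{WW}\Omega+\Sigma_{W\varepsilon}$,
$$\begin{aligned}\ell&=(\Omega+\Sigma_{WW}^{-1}\Sigma_{W\varepsilon})^\top(w_0-H[W]),\\ q&=\Omega^\top\Sigma_{WW}\Omega+2\Omega^\top\Sigma_{W\varepsilon}+\Sigma_{W\varepsilon}^\top\Sigma_{WW}^{-1}\Sigma_{W\varepsilon}.\end{aligned}\tag{7}$$
Collecting the terms of degrees one and two gives the result. ∎

The following scales will be used throughout:
$$N=1+|a|+\frac{\|b\|}\gamma,\qquad \lambda=\frac{|a|}{\gamma^2}+\frac1\gamma,\qquad B=\lambda+\frac{\|b\|}\gamma,$$
$$\delta^2=\frac{\sqrt p}n,\qquad s_n=\frac N{\sqrt n}+\lambda\delta^2,\qquad r_n=\frac1{\gamma\sqrt n}+\frac{\delta^2}{\gamma^2}.$$
Under (A1) and (A3), we have $r_n\to0$ and
$$B\delta^2=O(s_n),\qquad \lambda/n=o(s_n),\qquad \|w_0\|\delta^2/\gamma=o(s_n),\qquad |a|r_n^2=o(s_n).\tag{8}$$
The first relation is immediate. For the second, $\lambda/(ns_n)\le\min\{(\gamma^2\sqrt n)^{-1},p^{-1/2}\}$. For the third, $\|b\|\delta^2/\gamma\le(p/n)^{1/2}s_n$ and
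$$\frac{|a|\delta^2}\gamma=\Big(\frac pn\Big)^{1/4}\Big(\frac{|a|}{\sqrt n}\cdot\frac{|a|\delta^2}{\gamma^2}\Big)^{1/2}\le\Big(\frac pn\Big)^{1/4}s_n.$$
For the fourth, $|a|r_n^2\le2\lambda/n+2s_n\delta^2/\gamma^2$.

**Proposition 1.** Assume (A1) and (A3). If the CMALP is computed from $m\in[n/3,n']$ of the non-pilot observations, then
$$\frac{\check Y^\star(x_0)-\tilde Y^\star(x_0)}{\sigma_Y}=\frac1m\sum_i\psi_i+\frac1{m(m-1)}\sum_{i\ne j}h_{ij}+o_P(s_n).\tag{9}$$

*Proof.* Condition on a pilot satisfying Lemma 1. Two symmetric statistics with equal means under all finitely supported distributions are identical (Halmos 1946). We may therefore compute in standardized coordinates, where $\|P-I\|\le1/4$. For the same reason, the U-statistic of a polynomial $f$ equals $f(\Theta)+\sum_{k\ge1}\mathbb Uf_k$.

On $\mathcal B$ we have $\|\Sigma_{WW}-I\|\le0.11$, so $\|I-P\Sigma_{WW}\|\le1/2$. The truncated series differs from $\Sigma_{WW}^{-1}$ by $(I-P\Sigma_{WW})^{K+1}\Sigma_{WW}^{-1}$, whose norm is at most $n^{-2}$. Thus, on $\mathcal B$,
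$$|\varphi|\le CB,\qquad |\varphi^{[K]}-\varphi|\le CBn^{-2},\qquad |d_q|\le C\gamma^{-2},\qquad |d_q^{[K]}-d_q|\le C\gamma^{-2}n^{-2}.$$

Let $\hat\varphi$ be the U-statistic of $\varphi^{[K]}$. By (4) and (8), its terms of order at least three total $O_P(B\delta^2\sqrt{p/n})=o_P(s_n)$. By Lemma 2, its terms of order at most two may be replaced by those of $\varphi$ at a cost of $O_P(Bn^{-2})=o_P(s_n)$.

Consider the last two terms of (6). The kernel of the middle term has second moment at most $Cp\|w_0\|^2/\gamma^2$, because $\mathrm{Cov}[\varepsilon W]\preceq CI$ and $E\|(WW^\top-I)w_0\|^2\le Cp\|w_0\|^2$. The kernel of $\varphi^\circ$ has second moment at most $C\lambda^2$. Their U-statistics are therefore $O_P(\|w_0\|\delta^2/\gamma)$ and $O_P(\lambda/n)$, and both are $o_P(s_n)$. So $\hat\varphi$ equals the right side of (9).

Since $E\psi^2\le CN^2$ and $Eh^2\le Cp\lambda^2$, we have $\hat\varphi=O_P(s_n)$. Also $\hat\mu,\hat d_v=O_P(n^{-1/2})$. Lemma 3 and (4) with $j=2$ give $\hat d_q=O_P(r_n)$. In particular, $\hat q>0$ with probability tending to one. Now (5) and (8) give $\hat\rho=o_P(s_n)$. ∎

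For a fixed $F$ and $x_0$, Proposition 1 shows that the CMALP has the limit (2) under the assumptions of Kim et al. alone. The general result is the following.

**Theorem 1 (Asymptotic Normality).** Under (A1)–(A3), for every sequence $x_0$,
$$\check Y^\star(x_0)\sim\mathcal{AN}\Big(\tilde Y^\star(x_0),\ \tfrac1n\sigma_Y^2\,\Xi_{\rm C}(w_0)\Big).$$

*Proof.* By (A2),
$$\Xi\asymp N^2,\qquad Eh^2=\|\Lambda^{1/2}A\Lambda^{1/2}\|_F^2\asymp(p-1)\lambda^2.\tag{10}$$
Together with (8), this gives $\sigma_n\asymp s_n$. Choose a rotation $\phi$ of $\Lambda^{-1/2}\chi$ such that
$$\psi=n\sigma_n\,\alpha^\top\phi,\qquad h=n^2\sigma_n\,\phi^\top D\phi',$$
with $D$ diagonal. The vector $\phi$ has identity covariance, and the squares of its unit linear forms are uniformly integrable. Since $n\|D\|\le C\lambda/(ns_n)$,
$$n\|\alpha\|^2+2n^2\|D\|_F^2=1,\qquad n\|D\|\to0,\qquad n\|D\|=O(p^{-1/2}).\tag{11}$$

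Index the non-pilot observations by $1,\dots,n'$. By Proposition 1 and $n'/n\to1$, it suffices to treat the martingale $\sum_{j\le n'}t_j^\top\phi_j$, where $t_j=\alpha+2D\sum_{i<j}\phi_i$. Its conditional variances are
$$\|t_j\|^2=\|\alpha\|^2+4\sum_{i<j}\|D\phi_i\|^2+4\sum_{i<j}\alpha^\top D\phi_i+4\sum_{i,k<j,\ i\ne k}\phi_i^\top D^2\phi_k.$$
The last two sums have $L^2$ norms $O(\sqrt n\|D\|\|\alpha\|)$ and $O(n\|D\|\|D\|_F)$. Both are $o(1/n)$.

If $D\ne0$, then $\|D\phi\|^2/\|D\|_F^2$ is a convex combination of squared coordinates of $\phi$, and so it is uniformly integrable. The $L^1$ law of large numbers gives
$$\max_jE\Big|\|t_j\|^2-\|\alpha\|^2-4(j-1)\|D\|_F^2\Big|=o(1/n).\tag{12}$$
Hence $\sum_j\|t_j\|^2\to1$ in probability, and the variables $n\|t_j\|^2$ are uniformly integrable. Since $t_j$ is independent of $\phi_j$, the variables $n(t_j^\top\phi_j)^2$ are uniformly integrable too. This implies Lindeberg's condition, and the martingale central limit theorem completes the proof. ∎

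### 4.2 Efficiency and Sharp Thresholds

Call a sequence of distributions $F'$ a *local alternative* to $F$ if:

- $dF'=(1+f)\,dF$, with $|f|\le1/2$ and $Ef^2=O(\sqrt p/n)$;
- its MALP satisfies $\tilde Y^\star_{F'}(x_0)-\tilde Y^\star(x_0)=O(\sigma_Y\sigma_n)$.

An estimator $T_n$ is *regular with limit* $\mathcal G$ if $\{T_n-\tilde Y^\star_{F'}(x_0)\}/(\sigma_Y\sigma_n)$ converges in law to $\mathcal G$ under every local alternative. For fixed $F$, these alternatives have the usual size $n^{-1/2}$.

**Theorem 2 (Efficiency).** Under (A1)–(A3), the CMALP is regular with limit $N(0,1)$. The limit of every regular estimator has variance at least one.

*Proof.* See Section A.1. ∎

**Corollary 1.** Under (A1) and (A2), with $p\ge2$,
$$\sup_{w_0}\frac{\Xi_{\rm C}(w_0)}{\Xi(w_0)}-1\asymp\frac p{n\gamma^4},$$
and this order is attained at $w_0=u$. If $p=o(n\gamma^4)$, the CMALP has the limit (2) at every $x_0$. If (A3) holds and $p/(n\gamma^4)$ is bounded away from zero, no regular estimator has that limit at $w_0=u$.

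*Proof.* We have $\lambda/N\le\gamma^{-2}$ always, and $\lambda/N\ge\gamma^{-2}/2$ at $w_0=u$. The display follows from (10). The condition $p=o(n\gamma^4)$ implies (A3), so Theorems 1 and 2 give the remaining claims. ∎

The first part of (A3) cannot be weakened.

**Proposition 2.** Let $2\le p=o(n)$, $\gamma_n>0$ and $n\gamma_n^2=O(\sqrt p)$. Consider the multivariate normal distributions with $X\sim N(0,I)$, $1\le\sigma_Y\le2$ and $\gamma_n/2\le\gamma\le2\gamma_n$. Over this class, no estimator of the MALP at $x_0=(1,0,\dots,0)$ is uniformly consistent.

*Proof.* Write $X=(X_{(1)},X_{(2)})$, with $X_{(1)}$ the first coordinate. Let $Y=\gamma_nX_{(1)}+Y^0$, where $Y^0$ is standard normal, uncorrelated with $X_{(1)}$, and has covariance $\gamma_n\zeta$ with $X_{(2)}$. The MALP at $x_0$ is $\{(1+\gamma_n^2)/(1+\|\zeta\|^2)\}^{1/2}$.

Compare $\zeta=0$ with $\zeta$ uniform on $\{\pm(p-1)^{-1/2}\}^{p-1}$. These distributions lie in the class for large $n$, and the targets tend to $1$ and $2^{-1/2}$. Gaussian integration shows that the likelihood ratio of the mixture has second moment
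$$E(1-\gamma_n^2\zeta^\top\zeta')^{-n}\le E\exp(2n\gamma_n^2|\zeta^\top\zeta'|)\le2\exp\{2n^2\gamma_n^4/(p-1)\}=O(1).$$
An estimator that tends to $1$ under $\zeta=0$ therefore also tends to $1$ under the mixture. ∎

The next theorem shows that the correction is needed.

**Theorem 3 (Threshold for the EMALP).** Assume (A1) and (A2).

1. If $p=o(\gamma^2\sqrt n)$, then (2) holds for every sequence $x_0$.
2. Let $p\ge2$, and suppose that $\gamma\to0$ or that $E[Y\mid X]$ is affine for every $n$. If (2) holds at both $w_0=0$ and $w_0=u$, then $p=o(\gamma^2\sqrt n)$.

*Proof.* See Section A.2. ∎

With only two covariates, (2) thus already requires $\gamma\gg n^{-1/4}$.

### 4.3 Special Cases

#### 4.3.1 Multivariate Normal Case

Here $\Lambda=\mathrm{diag}\{2(1-\gamma),\,1-\gamma^2,\,(1-\gamma^2)I,\,I\}$. So (A1) and (A2) hold if $p=o(n)$ and $\gamma$ stays away from one. Since $\varepsilon$ is independent of $W$, formula (3) becomes
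$$\Xi_{\rm C}(w_0)=(1-\gamma^2)\Big\{\frac2{1+\gamma}+a^2+\frac{\|b\|^2}{\gamma^2}+\frac{(p-1)\{a^2(1-\gamma^2)+2\gamma^2\}}{2n\gamma^4}\Big\}.$$
The first three terms give the closed form of Kim et al.

#### 4.3.2 Independent Errors and the Variance Conjecture

The estimated least-squares predictor has standardized asymptotic variance $\Xi_{\rm LS}(w_0)=E[\varepsilon^2(1+w_0^\top W)^2]$. Kim et al. proved $\Xi\ge\Xi_{\rm LS}$ under normality and conjectured it for every $F$.

**Proposition 3.** Let $0<\gamma<1$, let $\varepsilon$ be independent of $W$, and let $EU^3=E\varepsilon^3=0$. If $k_U$ and $k_\varepsilon$ are the excess kurtoses, then
$$\Xi(w_0)-\Xi_{\rm LS}(w_0)=(1-\gamma)^2+(1-\gamma^2)^2\Big\{\frac{a^2(k_U+k_\varepsilon)}4+\frac{\|b\|^2}{\gamma^2}\Big\}.$$
The conjectured inequality therefore holds for all $w_0$ if and only if $k_U+k_\varepsilon\ge0$.

*Proof.* With $\tau^2=1-\gamma^2$,
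$$\psi=-(1-\gamma)U-\frac{a\tau^2}2(U^2-1)+\varepsilon+\frac a2(\varepsilon^2-\tau^2)+\varepsilon\Big(a\gamma U+\frac{b^\top W_\perp}\gamma\Big).$$
The five terms are uncorrelated. Add their variances and subtract $\Xi_{\rm LS}=\tau^2(1+a^2+\|b\|^2)$. ∎

Take two equally likely groups and normal errors. Then $p=1$, $k_U=-2$, $k_\varepsilon=0$ and $a=\pm1$, so the difference is $(1-\gamma)^2\{1-(1+\gamma)^2/2\}$. This is negative when $\gamma>\sqrt2-1$. The symmetric model in Section 5.3 of Kim et al. has $\gamma=1/\sqrt5$, so it is a counterexample at both values of the covariate.

## 5. Confidence Intervals

Keep $P$ and $K$ fixed. Let $\check Y^\star_m$ be the CMALP at $x_0$ from the first $m$ non-pilot observations, and let $\check Y^\star_{m,-i}$ omit the $i$th of them. Define
$$\mathcal J_m=m\sum_{i=1}^m(\check Y^\star_m-\check Y^\star_{m,-i})^2,\qquad \hat\sigma_{\rm C}^2=\max\Big\{0,\ \frac32\mathcal J_{n'}-\frac12\mathcal J_{\lfloor n'/2\rfloor}\Big\}.$$
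The ordinary jackknife $\mathcal J_{n'}$ counts the second-order term of (3) twice. The half sample removes the excess.

**Theorem 4.** Under (A1)–(A3), $\hat\sigma_{\rm C}^2/\{\sigma_Y^2\Xi_{\rm C}(w_0)\}\to1$ in probability. Hence, for $z>0$, the interval $\check Y^\star(x_0)\pm z\hat\sigma_{\rm C}/\sqrt n$ covers $\tilde Y^\star(x_0)$ with probability tending to $2\Phi(z)-1$, uniformly in $x_0$.

*Proof.* See Section A.3. ∎

## 6. Concluding Remarks

For $p\to\infty$ with $p=o(n)$, the MALP admits efficient normal inference down to the boundary of consistent estimation. The thresholds concern validity at all prediction points, and the hardest points lie along the regression direction. Formula (3) gives the exact cost at any other point.

Three questions remain. Theorem 1 does not cover $p$ proportional to $n$. It also excludes the case in which $p$ and $n\gamma^4$ are both bounded. Finally, the pilot search and the complete U-statistics are expensive to compute, and we have not studied faster versions or finite-sample performance.

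## Appendix A. Proofs

We work in the standardized coordinates of $F$.

### A.1 Proof of Theorem 2

**Regularity.** In this step, primes refer to a local alternative $F'$. By Cauchy–Schwarz, $\|\Theta'-\Theta\|=O(\delta)$, and $\delta=o(\gamma)$ by (A3). Hence $\gamma'/\gamma\to1$. The new standardization differs from the old one by $O(\delta)$, followed by a rotation within $O(\delta/\gamma)$ of the identity. Since the density is at most $3/2$, (A1) and (A3) hold for $F'$.

Uniformly over unit $t$, Hölder's inequality gives $E(t^\top\chi'-t^\top\chi)^2\to0$, and uniform integrability gives $E[f(t^\top\chi)^2]\to0$. Thus $\|\Lambda'-\Lambda\|\to0$, and Theorem 1 applies under $F'$.

It remains to show that $\sigma_n'/\sigma_n\to1$. We have
$$\sigma_n^2=c_\psi^\top\Lambda c_\psi/n+2\|\Lambda^{1/2}A\Lambda^{1/2}\|_F^2/n^2.$$
It therefore suffices that $\|c_\psi'-c_\psi\|/\sqrt n$ and $\|A'-A\|_F/n$ be $o(s_n)$.

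From $\|w_0'-w_0\|=O(\delta+\|w_0\|\delta/\gamma)$ we get $\|c_\psi'-c_\psi\|=O(\lambda\delta)+o(N)$. By (8), $\lambda\delta/\sqrt n=\{(\lambda/n)\lambda\delta^2\}^{1/2}=o(s_n)$, which gives the first bound.

The condition on the target reads $\mu'+a'\sqrt{v'}=a+O(s_n)$. So $|a'-a|=O(s_n+\delta+\delta|a|)$, and
$$\|A'-A\|_F/n\le C\delta^2\{|a'-a|/\gamma^2+o(\lambda)\}=o(s_n).$$

**Two families of alternatives.** Use $\phi,\alpha,D$ from the proof of Theorem 1, and split $D=D_+-D_-$ into positive and negative parts. Pass to a subsequence along which $n\|\alpha\|^2$ and $n^2\|D_\pm\|_F^2$ converge. Put
$$\pi_+=\lim(n\|\alpha\|^2+2n^2\|D_+\|_F^2),\qquad \pi_-=\lim2n^2\|D_-\|_F^2,$$
so that $\pi_++\pi_-=1$. Norms and inner products of functions are now those of $L^2(F)$.

Let $\mathcal Tg$ be $g$ clipped to $[-1/8,1/8]$ and then centered. The map $\mathcal T$ is odd and 1-Lipschitz, and $|\mathcal Tg|\le1/4$. By uniform integrability, $\|\mathcal Tg-g\|=o(\|g\|)$ uniformly over linear forms $g$ in $\phi$ as $\|g\|\to0$.

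Fix $t>0$. For $\zeta\sim N(0,I_{2p})$, put
$$g_\zeta^\pm=\sqrt{2t}\,\zeta^\top D_\pm^{1/2}\phi,\qquad f^0=\mathcal T(t\alpha^\top\phi),\qquad f_\zeta^+=f^0+\mathcal Tg_\zeta^+,\qquad f_\zeta^-=\mathcal Tg_\zeta^-.$$
Let $\kappa^2=2t\|D\|$. By (11), $\sqrt n\kappa\to0$, $\kappa\sqrt p=O(\delta)$ and $n\kappa\delta=O(1)$. Thus $\|f_\zeta^\pm\|=O_P(\delta)$ and $\|\mathcal Tg_\zeta^\pm-g_\zeta^\pm\|=o_P(\delta)$.

For $k\in L^2(F)$, the map $\zeta\mapsto\langle\mathcal Tg_\zeta^\pm,k\rangle$ is odd and $\kappa\|k\|$-Lipschitz. Gaussian concentration gives
$$E_\zeta\exp\langle\mathcal Tg_\zeta^\pm,k\rangle\le\exp(\kappa^2\|k\|^2/2),\tag{13}$$
and the same holds without $\mathcal T$.

**Displacement of the target.** Let $f=f_\zeta^\pm$ and $H=E[fZZ^\top]$, so $\|H\|=O_P(\delta)$. By (13), $H[k]=O_P(n^{-1/2})$ for $k=V,U,\varepsilon,\varepsilon U,U^2,V^2$. Cauchy's estimates and Lemma 3 then give $d_q,d_v=O_P(r_n)$ and
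$$\varphi=H[\psi]+H[\chi]^\top AH[\chi]+O_P(\|w_0\|\delta^2/\gamma+\lambda/n+B\delta^3).$$
With $\eta=E[f\phi]$, relation (8) turns this into
$$\varphi/\sigma_n=n\alpha^\top\eta+n^2\eta^\top D\eta+o_P(1).$$

By (13), the first term is $tn\|\alpha\|^2+o_P(1)$ for $f^+_\zeta$ and $o_P(1)$ for $f^-_\zeta$. By Bessel's inequality,
$$\|\eta-\sqrt{2t}D_\pm^{1/2}\zeta\|=O(n^{-1/2})+o_P(\delta),$$
and this error times $n\|D\|^{1/2}$ is $o_P(1)$. The second term is therefore $\pm2tn^2\|D_\pm\zeta\|^2+o_P(1)$. The variable $n^2\|D_\pm\zeta\|^2$ has mean $n^2\|D_\pm\|_F^2$ and variance at most $2n^4\|D\|^2\|D\|_F^2\to0$. With (5) and (8), we obtain
$$\{\theta(\Theta+H)-a\}/\sigma_n\to\pm t\pi_\pm\quad\text{in probability}.\tag{14}$$

**Likelihood ratios.** Let $L_\pm=E_\zeta\prod_{i\le n}\{1+f_\zeta^\pm(V_i,W_i)\}$, and let $\zeta'$ be an independent copy of $\zeta$. Then
$$EL_\pm^2\le E\exp(n\langle f_\zeta^\pm,f_{\zeta'}^\pm\rangle).$$
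Remove the two maps $\mathcal T$ one at a time, applying (13) conditionally each time. This gives
$$n\langle\mathcal Tg_\zeta^\pm,\mathcal Tg_{\zeta'}^\pm\rangle=2tn\,\zeta^\top D_\pm\zeta'+o_P(n\kappa\delta).$$
Since $n\|D\|\to0$, the right side converges in law to a centered normal with variance $\lim4t^2n^2\|D_\pm\|_F^2$. Also $n\|f^0\|^2=t^2n\|\alpha\|^2+o(1)$. By (13), the cross terms with $f^0$ are $o_P(1)$ and have bounded exponential moments of every fixed order.

For each fixed $s$ and large $n$, (13) also gives
$$E\exp\big(sn\langle\mathcal Tg_\zeta^\pm,\mathcal Tg_{\zeta'}^\pm\rangle\big)\le(1-s^2n^2\kappa^4)^{-p}=O(1).$$
The exponentials are therefore uniformly integrable, and $\limsup EL_\pm^2\le e^{t^2\pi_\pm}$.

Since $f_{\zeta'}^-$ is odd in $\zeta'$, Bernoulli's inequality gives $EL_+L_-=E(1+\langle f_\zeta^+,f_{\zeta'}^-\rangle)^n\ge1$. Hence
$$\limsup E(L_+-L_-)^2\le e^{t^2\pi_+}+e^{t^2\pi_-}-2\le e^{t^2}-1.\tag{15}$$

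**Conclusion.** Let $T_n$ be regular with limit $\mathcal G$. We may assume that $\mathcal G$ has finite variance. Convergence along every local alternative implies uniform convergence when the two $O$-constants in the definition are bounded. So by (14), under the two mixtures, $(T_n-a)/\sigma_n$ converges to $\mathcal G$ shifted by $\pm t\pi_\pm$.

For bounded Lipschitz $k$, Cauchy–Schwarz and (15) now give
$$\Big[\int\{k(x+t\pi_+)-k(x-t\pi_-)\}\,d\mathcal G(x)\Big]^2\le(e^{t^2}-1)\int k^2\,d\mathcal G.$$
Let $k$ run through clipped versions of $x-\int y\,d\mathcal G(y)$. Then $t^2\le(e^{t^2}-1)\mathrm{Var}(\mathcal G)$, and letting $t\downarrow0$ completes the proof. ∎

### A.2 Proof of Theorem 3

**Sufficiency.** The EMALP is $\theta(\Theta+H)$ with $H=n^{-1}\sum_i\Delta_i$. Computing second moments gives
$$\|H[WW^\top]\|_F=O_P(p/\sqrt n)=o_P(1),$$
$$\|H[W]\|+\|H[\varepsilon W]\|=O_P(\sqrt{p/n}),\qquad \|H[WW^\top]w_0\|=O_P(\|w_0\|\sqrt{p/n}).$$
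By (7), the remainders of $\ell$ and $q$ after their linear terms are $O_P\{(1+\|w_0\|)p/n\}$ and $O_P(p/n)$. Since $B\le N/\gamma^2$,
$$\varphi=\bar\psi+O_P(Bp/n)=\bar\psi+o_P(N/\sqrt n).$$
Apply (5) with $s=N/\sqrt n$ and $r=1/(\gamma\sqrt n)+p/(n\gamma^2)$. Here $r^2=o(n^{-1/2})$, so $\rho=o_P(N/\sqrt n)$. Since $\Xi\asymp N^2$ and $\psi^2/N^2$ is uniformly integrable, Lindeberg's theorem gives (2).

**Necessity.** Suppose that $p\ge c\gamma^2\sqrt n$ along a subsequence, for some $c>0$. We may assume that $p$ is constant or tends to infinity, and that $\gamma$ tends to zero or is bounded away from zero.

Let $\langle\cdot,\cdot\rangle_n$ and $|\cdot|_n$ denote sample covariance and sample standard deviation. Let $\Pi$ be the projection onto the centered data columns of $W_\perp$, and let $\hat\beta$ be the coefficient of $U$ in the least-squares fit of $V$ on $W$. By Lemma 1, $|\Pi U|_n^2$ and $|\Pi\varepsilon|_n^2$ are $O_P(p/n)$. Therefore
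$$\hat\beta-\gamma=\frac{\langle U,\varepsilon\rangle_n-\langle\Pi U,\Pi\varepsilon\rangle_n}{S_U^2-|\Pi U|_n^2}=O_P(n^{-1/2}+p/n).\tag{16}$$
The sample variance of the fitted values is $\hat\beta^2S_U^2+Q_n$, where
$$Q_n=|\Pi V|_n^2-\hat\beta^2|\Pi U|_n^2=|\Pi\varepsilon|_n^2+2\gamma\langle\Pi U,\varepsilon\rangle_n+(\gamma^2-\hat\beta^2)|\Pi U|_n^2.$$

The last term is $o_P(p/n)$. So is the middle term if $\gamma\to0$. Otherwise $E[\varepsilon\mid W]=0$ and $p/\sqrt n$ is bounded away from zero. Given the covariates, $\langle\Pi U,\varepsilon\rangle_n$ then has second moment at most
$$n^{-1}|\Pi U|_n^2\max_iE[\varepsilon_i^2\mid W_i]=o_P(pn^{-3/2})=o_P(p^2/n^2),$$
because $E[\varepsilon^2\mid W]^2$ is uniformly integrable. In both cases, $Q_n=|\Pi\varepsilon|_n^2+o_P(p/n)$.

Next we show that $(n/p)|\Pi\varepsilon|_n^2$ is bounded away from zero in probability. For constant $p$, this follows from (A2) and the central limit theorem for $\xi=\varepsilon W_\perp$.

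For $p\to\infty$, use (A2) and uniform integrability to fix $R,c_1>0$ with
$$E[\|\xi\|^21\{\|\xi\|^2\le Rp\}]\ge c_1p.$$
Let $\tilde\xi$ be $\xi1\{\|\xi\|^2\le Rp\}$ minus its mean, and let $t=n^{-1}\sum_i\tilde\xi_i$. In the double sum $t^\top\bar\xi$, the diagonal part has mean at least $c_1p/n$ and variance $O(p^2/n^3)$. The off-diagonal part has second moment $O(p/n^2)$. Also $\bar\varepsilon\,t^\top\bar W_\perp=o_P(p/n)$. Thus
$$\langle t^\top W_\perp,\varepsilon\rangle_n\ge\{c_1+o_P(1)\}p/n.$$
Separating the $i$th summand of $t$ gives $E(t^\top W_{\perp i})^2\le C(p/n+p^2/n^2)$, so $|t^\top W_\perp|_n^2=O_P(p/n)$. The claim follows from $|\Pi\varepsilon|_n\ge\langle t^\top W_\perp,\varepsilon\rangle_n/|t^\top W_\perp|_n$.

By (16) and $p\ge c\gamma^2\sqrt n$, the ratio $\sqrt nQ_n/(\hat\beta^2S_U^2)$ is now positive and bounded away from zero in probability, with the value $+\infty$ allowed. When $Q_n>0$, the fitted slope along $u$ satisfies
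$$\hat Y^\star(u)-\hat Y^\star(0)=\frac{S_V\hat\beta}{(\hat\beta^2S_U^2+Q_n)^{1/2}}\le\frac{S_V}{S_U}\Big(1+\frac{Q_n}{\hat\beta^2S_U^2}\Big)^{-1/2}.$$
Hence every limit in law of
$$\sqrt n(S_V/S_U-1)-\sqrt n\{\hat Y^\star(u)-1\}+\sqrt n\,\hat Y^\star(0)$$
is strictly positive.

Suppose (2) held at $0$ and $u$, where $\Xi$ is bounded. Along a further subsequence, the three terms would converge jointly, each to a centered normal variable. The limit of the displayed sum would then have mean zero, a contradiction. ∎

### A.3 Proof of Theorem 4

Let $m=n'$ or $\lfloor n'/2\rfloor$. For a statistic $T$ with leave-one-out values $T_{-i}$, define the seminorm
$$[T]=\Big\{T^2+\sum_i(T-T_{-i})^2\Big\}^{1/2}.$$
A degenerate U-statistic of order $k\le m/2$ satisfies $E(T-T_{-i})^2=kET^2/(m-k)$, and so $E[T]^2\le(1+2k)ET^2$. Because (4) includes the factor $\sqrt k$, all bounds on U-statistics in the proof of Proposition 1 hold in this seminorm. In particular,
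$$[\hat d_q]+[\hat d_v]=O_P(r_n),\qquad [\hat d_\ell]=O_P(s_n+|a|r_n).$$

Between the full-sample and leave-one-out arguments, the derivative of $\rho$ in $d_\ell$ is thus uniformly $O_P(r_n)$. Its other two derivatives are uniformly $O_P(s_n+|a|r_n)$. Therefore $[\hat\rho]=O_P(s_nr_n+|a|r_n^2)=o_P(s_n)$.

It remains to jackknife the two leading terms of (9). Let $T$ be their sum divided by $\sigma_n$. Direct calculation gives $T-T_{-i}=\tau_i^\top\phi_i+O_P(1/n)$, where the error does not depend on $i$ and
$$\tau_i=\frac n{m-1}\alpha+\frac{2n^2}{(m-1)(m-2)}D\sum_{j\ne i}\phi_j.$$
Put $Q_i=n(\tau_i^\top\phi_i)^2$, and let $E_i$ integrate over observation $i$. The argument for (12) shows that the $Q_i$ are uniformly integrable and that $E_iQ_i=n\|\tau_i\|^2$ differs from its mean by $o(1)$ in $L^1$.

For fixed $R$, let $Q_i^R=\min(Q_i,R)-E_i\min(Q_i,R)$. Deleting $\phi_2$ from $\tau_1$ changes $\sqrt n\,\tau_1^\top\phi_1$ by $O(\sqrt n\|D\|_F)=o(1)$ in $L^2$, and so changes $Q_1^R$ by $o(1)$ in $L^2$. The modified variable is uncorrelated with $Q_2^R$. By exchangeability, $n^{-1}\sum_iQ_i^R\to0$ in $L^2$.

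Letting $R\to\infty$ gives $\sum_i(\tau_i^\top\phi_i)^2=mE\|\tau_1\|^2+o_P(1)$. In the original units,
$$\mathcal J_m=\sigma_Y^2\{\Xi+4Eh^2/m+o_P(\Xi_{\rm C})\}.$$
Combining the two values of $m$ with weights $3/2$ and $-1/2$ gives $\sigma_Y^2\Xi_{\rm C}\{1+o_P(1)\}$. The coverage statement follows from Theorem 1. ∎
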